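\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\bL}{\mathbf L}
\newcommand{\act}{\mathfrak m}
\newcommand{\sw}{\mathsf w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
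\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Tr}{Tr}

\title{Global Convergence of Hilbert Actor-Critic Methods\\ for Infinite-Dimensional Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hilbert Actor-Critic Methods solve Hamilton--Jacobi--Bellman (HJB) equations on a Hilbert space by training two neural operators, one for the value function and one for the control. Existing theory shows that accurate networks exist when the equation has a classical solution. We prove that training finds accurate networks, and that no classical solution is needed.

For bounded controls which have quadratic cost and act through the noise, the averaged stochastic gradient iterates of wide networks converge to the value function and to an optimal feedback. The sampling measure is fixed and no separation of time scales is required. This covers the stochastic Burgers and two-dimensional Navier--Stokes equations at every viscosity. The stationary algorithm converges when the discount rate exceeds the square of the control bound, and its limiting flow can diverge below half of that threshold. Giving the networks the remaining time as an input removes the restriction. By also adding the action to the state, we obtain a convergent training procedure for fully nonlinear HJB equations, with an arbitrary $C_0$-semigroup, nonconvex dependence on the control, and noise that may be controlled, degenerate or absent.
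\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\subsection{Model problem}
\paragraph{HJB equations on Hilbert spaces.}
Let $A$ generate a $C_0$-semigroup on a separable Hilbert space $H$, and consider
\begin{equation}\label{eq:general}
dX_t=[AX_t+b(X_t,u_t)]dt+\sigma(X_t,u_t)dW_t,\quad X_0=x,\qquad
J(x;u)=\E\int_0^\infty e^{-\gamma t}l(X_t,u_t)dt,
\end{equation}
with controls taking values in a set $U$. The value function $V=\inf_uJ(\cdot;u)$ formally solves $\inf_{u\in U}\cF^{cv}(V,u)=0$, where
\[
\cF^{cv}(v,u)=-\gamma v+\ip{x}{A^*Dv}+\ip{b(x,u)}{Dv}+\tfrac12\Tr[\sigma\sigma^*(x,u)D^2v]+l(x,u).
\]

\paragraph{Hilbert Actor-Critic Methods.}
Cohen, de Feo, Hebner and Sirignano \cite{CFHS} represent a critic $v^\theta$ and an actor $u^\phi$ by Hilbert--Galerkin Neural Operators (HGNOs), which are neural networks in the first $d$ coordinates of $x$. They sample states from a fixed measure $\mu$ on $H$ and update $\theta$ and $\phi$ along Monte Carlo estimates of
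\begin{equation}\label{eq:mean}
\int_H\cF^{cv}(v^\theta,u^\phi)\nabla_\theta v^\theta\,d\mu
\qquad\text{and}\qquad
-\int_H\nabla_\phi\cF^{cv}(v^\theta,u^\phi)\,d\mu .
\end{equation}
This is \cite[Algorithm 2]{CFHS} with the QHPDE gradient, the variant that performed best in their experiments. The residual is that of the full equation on $H$. Whether the iteration converges is left open there.

\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item For bounded controls which have quadratic cost and act through the noise, the algorithm learns the value function and an optimal feedback (Theorem \ref{th:main}). This holds on every finite horizon, and on the infinite horizon above an explicit discount threshold. All assumptions concern the data of the problem and of the algorithm. None concerns the regularity of $V$.
\item The same algorithm, run on an explicit enlargement of the state space, solves the fully nonlinear problem \eqref{eq:general} to arbitrary accuracy, in value and in the cost of the learned control (Theorem \ref{th:general}). For compact convex $U$ we need only the standing assumptions of \cite{CFHS} on $b,\sigma,l$.
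\item The discount threshold is sharp up to a factor of two for the limiting flow, which can diverge even for a heat equation with constant state cost (Theorem \ref{th:diverge}).
\end{enumerate}

\subsection{Motivation and examples}
An approximation theorem does not indicate whether \eqref{eq:mean} is stable. The updates are not the gradient of any objective. The critic evaluates an actor that is still changing, and $\mu$ is not the law of the state under that actor. Moreover, the value functions of interest are rarely classical solutions.

\begin{example}[Fluids]\label{ex:fluid}
The controlled stochastic Burgers equation $dX=(X''+XX'+\sigma Ru)dt+\sigma dW$ on an interval, with running cost $\int|X'|^2+\frac\lambda2|u|^2$, lies outside the theory of \cite{CFHS}, where a problem of this kind serves as a numerical stress test. Theorem \ref{th:main} covers it for bounded controls and any trace-class noise. It also covers the vorticity form of the Navier--Stokes equations on the two-dimensional torus.
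\end{example}

\begin{example}[Controlled or degenerate noise]
Heat, wave, transport and delay equations with Lipschitz coefficients have the form \eqref{eq:general}; see \cite{FGS}. If the volatility is controlled, the HJB equation is fully nonlinear. If $\sigma=0$, it is of first order and $V$ may have kinks. Theorem \ref{th:general} covers both cases.
\end{example}

\subsection{Literature review}
\paragraph{Deep learning for HJB equations on Hilbert spaces.}
Theorems 4.1 and 5.3 of \cite{CFHS} produce HGNOs with small residual and accurate feedback when a classical solution exists. Their Theorem 4.5 bounds the error by the residual for linear equations. For partially observed control, \cite[Proposition 2.5]{HCFS} bounds the error by residuals along controlled paths. Neither paper proves convergence of training.

\paragraph{Convergence of training.}
The closest results are finite-dimensional. Cohen, Jiang and Sirignano \cite{CJS} prove convergence of the wide-network limit of the critic update, without an actor, for strongly monotone equations with an $H^2$ solution on a bounded domain. We follow them in using monotonicity to make up for the missing spectral gap of the neural tangent kernel \cite{JGH}. Cohen, Hebner, Jiang and Sirignano \cite{CHJS} derive the wide-network limit of the actor-critic method and identify its fixed points under a convexity-like condition. They do not prove that this limiting flow converges; see their Remark 3.4. Zhou and Lu \cite{ZL} prove convergence of a different actor-critic flow in function space. Cipriani and Schmocker \cite{CS} analyze stochastic gradient descent on the HJB residual under a Polyak--\L{}ojasiewicz condition.

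Temporal-difference learning is stable under sampling from the stationary law of the evaluated policy \cite{TVR}, and can diverge otherwise \cite{Baird}. Indexing value functions by the horizon is a known remedy in discrete time \cite{DeAsis}. Mou \cite{Mou} uses ellipticity to obtain guarantees for off-policy value learning in diffusions.

\paragraph{Analytic tools.}
The $L^2$ theory of semilinear HJB equations is developed in \cite{GG} and \cite[Chapter 5]{FGS}, and Section \ref{sec:hjb} is a version of it adapted to our sampling measure. Cores for Kolmogorov operators are studied in \cite{BDD,DD,Manca}, among others. We prove the versions we need, using for fluids a Jacobian estimate of the type in \cite{HM}. The enlargement in Section \ref{sec:general} is the control randomization of \cite{KP}, in the Wiener form of \cite{CGT}.

\subsection{Our contributions}
\paragraph{Joint dissipation (Section \ref{sec:diss}).}
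The central observation is an exact cancellation. The gradient of the critic's error splits as $p+q$, where $p$ measures the actor's error and $q$ is the actor's training signal. The critic dissipates $\frac12|p+q|^2$. Suitably weighted, the actor contributes $\ip pq$, which has no sign. Together they dissipate $\frac12|p|^2+\frac12|q|^2$. Thus neither network has to track the other.

\paragraph{Convergence (Sections \ref{sec:core}--\ref{sec:train}).}
We show that smooth cylindrical functions solve the HJB equation approximately in $L^2(\mu)$, and that they converge to the value function. The distance in parameter space to such an approximate solution then serves as a Lyapunov function. To our knowledge, the resulting convergence theorem is new even for $H=\R^n$.

\paragraph{General problems and sharpness (Sections \ref{sec:general} and \ref{sec:diverge}).}
Controlling the velocity of a noisy action brings \eqref{eq:general} into the form required by the cancellation. The velocity bound must be large, so it is essential that Theorem \ref{th:main} allows every control bound.

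\paragraph{Scope.}
We treat networks with one hidden layer in the scaling of \cite{CHJS}, with all weights trained by stochastic gradient steps and with exact samples from $\mu$. We project the actor's output onto the control set when it is used as a control, and we average the iterates. The convergence theorems are iterated limits, with no rate in the width or in $d$. They do not cover ADAM, or the unconstrained quadratic control problems tested in \cite{CFHS}.

\section{The analytic framework}\label{sec:frame}
Let $H,\Xi,\tilde U$ be separable Hilbert spaces and let $W$ be a cylindrical Wiener process on $\Xi$. Diffusion coefficients are Hilbert--Schmidt operators from $\Xi$ to $H$, so any trace-class covariance is absorbed into $\sigma$. Norms of vectors and Hilbert--Schmidt norms are written $|\cdot|$. We fix an orthonormal basis $\{e_i\}\subset D(A^*)$ whose span is a core for $A^*$; one is obtained by orthonormalizing a sequence that is dense in the graph norm. We write $x_i=\ip x{e_i}$ and $P_dx=\sum_{i\le d}x_ie_i$. Constants $C$ may change from line to line.

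\subsection{Controls acting through the noise}
Sections \ref{sec:frame}--\ref{sec:train} concern
\begin{equation}\label{eq:state}
dX_t=[AX_t+b(X_t)+\sigma(X_t)Ru_t]dt+\sigma(X_t)dW_t,\qquad l(x,u)=g(x)+\tfrac\lambda2|u|^2 .
\end{equation}
Here $\lambda>0$, $g$ is Borel, and $R:\tilde U\to\Xi$ is linear with operator norm at most one, which can be arranged by rescaling $u$. The set $U\subset\tilde U$ is nonempty, closed and convex, with $M:=\sup_{u\in U}|u|<\infty$. The metric projection onto $U$ is denoted by $\Pi$.

\begin{assumption}\label{ass:state}
One of the following holds.
\begin{enumerate}
\item[(L)] $H=H'\times H''$, $X=(X',a)$ and $W=(W',W'')$, and for $u=0$ equation \eqref{eq:state} reads
\[
dX'_t=[A'X'_t+b'(X'_t,a_t)]dt+\sigma'(X'_t,a_t)dW'_t,\qquad da_t=\Sigma\,dW''_t .
\]
The operator $A'$ generates a $C_0$-semigroup and $\Sigma$ is Hilbert--Schmidt. The maps $b',\sigma'$ are continuous and bounded by $C(1+|x'|)$, and $b',\sigma',D_{x'}\sigma'$ are Lipschitz in $x'$, uniformly in $a$.
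\item[(F)] $A$ is self-adjoint, $Ae_i=-\lambda_ie_i$ with $0<\lambda_i\uparrow\infty$, and $\sigma$ is constant. With $H_1=D((-A)^{1/2})$ and $|x|_1=|(-A)^{1/2}x|$, we have $b(x)=B(x,x)$ for a bilinear map $B:H_1\times H_1\to H$, and
\begin{equation}\label{eq:fluid}
\ip{b(x)}x=0,\quad |B(x,h)|\le C|x|^{1/2}|x|_1^{1/2}|h|_1,\quad
\ip{b(x+h)-b(x)}h\le C|x|_1|h|^{3/2}|h|_1^{1/2}.
\end{equation}
\end{enumerate}
We set $\rho(x)=1+|x|^2$ in case (L) and $\rho(x)=1+|x|_1^2$ in case (F).
\end{assumption}

The factor $H''$ may be trivial, and is needed only in Section \ref{sec:general}. No nondegeneracy of $\sigma$ is assumed.

For Burgers' equation with Dirichlet conditions, $B(x,h)=xh'$ and $\ip{b(x+h)-b(x)}h=\frac12\int x'h^2$. For Navier--Stokes on mean-zero vorticities, $B(x,h)=-(\mathsf Kx)\cdot\nabla h$ with $\mathsf K$ the Biot--Savart operator, and the same expression equals $\ip{B(h,x)}h$. In both cases \eqref{eq:fluid} holds because the supremum norm of $x$, respectively $\mathsf Kx$, is at most $C|x|^{1/2}|x|_1^{1/2}$. Differentiating the first identity in \eqref{eq:fluid} gives
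\begin{equation}\label{eq:weakb}
|\ip{b(x)}h|=|\ip{B(x,h)+B(h,x)}x|\le C|x|\,|x|_1|h|_1 .
\end{equation}

For $u=0$, equation \eqref{eq:state} has a pathwise unique solution, which is a continuous Markov process. It is a mild solution in case (L) \cite[Chapter 7]{DZ} and a variational solution in case (F) \cite[Theorem 5.1.3]{LR}. Let $\cP_t$ be its transition semigroup. An admissible control consists of a filtered probability space carrying $W$, a progressively measurable $U$-valued process $u$, and a solution $X$. By Girsanov's theorem, every Borel feedback defines an admissible control, unique in law.

\subsection{The sampling measure and the clock}
Fix a probability measure $\nu_0$ on $H$, describing the initial states of interest, and a rate $r>0$. Let
\[
\mu_0=r\int_0^\infty e^{-rt}\,\nu_0\cP_t\,dt .
\]
One samples from $\mu_0$ by running the uncontrolled equation from $\nu_0$ for an exponential time. If $\nu_0$ is invariant, then $\mu_0=\nu_0$ for every $r$.

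\begin{assumption}\label{ass:moments}
We have $\rho,g\in L^4(\mu_0)$ and $\int|x|^4d\nu_0<\infty$. In case (F), also $\int e^{\epsilon_0|x|^2}d\mu_0<\infty$ for some $\epsilon_0>0$.
\end{assumption}

Suppose that $|g|\le C\rho^m$ for some $m$, and that $\nu_0$ is a Dirac or Gaussian measure on $H$ (on $H_1$ in case (F)). Then Assumption \ref{ass:moments} holds for large $r$ in case (L), by the usual moment estimates, and for all $r$ in case (F), by Appendix \ref{app:moments}.

We treat two versions of the method together, indexed by $\kappa\ge0$.
\begin{itemize}[leftmargin=*]
\item \textbf{With a clock} ($\kappa>0$). Points are $y=(s,x)\in(0,\infty)\times H$, where $s$ is the remaining time. We set $\mu=\kappa e^{-\kappa s}ds\otimes\mu_0$, $\nu=\kappa e^{-\kappa s}ds\otimes\nu_0$ and $\eta(s)=1-e^{-s}$. This is the parabolic variant of \cite[Remark 6.1]{CFHS}, with exponential sampling in time.
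\item \textbf{Stationary} ($\kappa=0$). Here $y=x$, $\mu=\mu_0$, $\nu=\nu_0$ and $\eta=1$. We put $s=\infty$ in all integrals, and functions do not depend on $s$.
\end{itemize}
For $\gamma\ge0$, let $J(y;u)=\E\int_0^se^{-\gamma t}l(X_t,u_t)dt$ with $X_0=x$, and $V(y)=\inf_uJ(y;u)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mu)$. The relevant parameter will be
\[
\omega:=\gamma+\frac{\kappa-r}2 ,
\]
which the user can make as large as desired by increasing $\kappa$.

\subsection{Residuals}
Given $d$, let $\xi=\xi(y)=(1,s,x_1,\dots,x_d)$, omitting $s$ if $\kappa=0$. We use three classes of functions.
\begin{itemize}[leftmargin=*,nosep]
\item $\cC$ consists of the $C_b^2$ functions of finitely many coordinates $x_i$.
\item $\cT$ consists of the $C^2$ functions of $\xi$, for some $d$, whose derivatives of order at most two are bounded by $C|\xi|$, and which vanish at $s=0$ if $\kappa>0$.
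\item $\cT_0\subset\cT$ is $\cC$ if $\kappa=0$, and the algebraic tensor product $C_c^\infty(0,\infty)\otimes\cC$ if $\kappa>0$.
\end{itemize}
For such functions define
\[
Lv=\ip x{A^*Dv}+\ip b{Dv}+\tfrac12\Tr[\sigma\sigma^*D^2v],\qquad \cL v=Lv-\partial_sv,\qquad \cG v=R^*\sigma^*Dv .
\]
For fixed $d$, the coefficients of these operators are bounded by $C_d\rho$. The Hamiltonian $\mathsf h(p)=\min_{u\in U}\{\ip pu+\frac\lambda2|u|^2\}$ is $M$-Lipschitz, and the minimum is attained at $\Pi(-p/\lambda)$. The residuals are
\[
\cF^{cv}(v,u)=(\cL-\gamma)v+g+\ip{\cG v}u+\tfrac\lambda2|u|^2,\qquad \cF v=(\cL-\gamma)v+g+\mathsf h(\cG v).
\]
The first is defined for all $u\in\tilde U$. For every $z\in\tilde U$, the formula for the minimizer gives
\begin{equation}\label{eq:identity}
\cF^{cv}(v,\Pi z)=(\cL-\gamma)v+g+\mathsf h(-\lambda z)+\ip{\cG v+\lambda z}{\Pi z}.
\end{equation}

\subsection{The networks and the algorithm}
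Fix $\iota\in(\frac12,1)$, and let $\tilde U_d$ be the span of the first $d$ vectors of an orthonormal basis of $\tilde U$ (all of $\tilde U$ if $\dim\tilde U\le d$). The critic and the actor are the HGNOs
\[
v^\theta(y)=\frac{\eta(s)}{N^\iota}\sum_{i=1}^Nc^i\act(\sw^i\cdot\xi),\qquad
z^\phi(y)=\frac1{N^\iota}\sum_{i=1}^N\tilde c^i\act(\tilde\sw^i\cdot\xi),
\]
with neurons $\theta^i=(c^i,\sw^i)$ and $\phi^i=(\tilde c^i,\tilde\sw^i)$, where $c^i\in\R$ and $\tilde c^i\in\tilde U_d$. The learned feedback is $\Pi z^\phi$. Given a batch size $K\ge1$ and independent samples $y_{n,k},y'_{n,k}$ from $\mu$, the algorithm is
\begin{equation}\label{eq:algo}
\begin{aligned}
\theta_{n+1}&=\theta_n+\frac{\alpha_nN^{2\iota-1}}K\sum_{k=1}^K\cF^{cv}(v^{\theta_n},\Pi z^{\phi_n})(y_{n,k})\,\nabla_\theta v^{\theta_n}(y_{n,k}),\\
\phi_{n+1}&=\phi_n-\frac{\beta_nN^{2\iota-1}}K\sum_{k=1}^K\nabla_\phi\cF^{cv}(v^{\theta_{n+1}},z^{\phi_n})(y'_{n,k}).
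\end{aligned}
\end{equation}
Note that the actor step does not involve $\Pi$.

\begin{assumption}\label{ass:algo}
\begin{enumerate}[nosep]
\item[(i)] The activation $\act\in C_b^4(\R)$ is not constant.
\item[(ii)] In each network the initial neurons are i.i.d.\ and independent of the samples. The outer weight is bounded, centered and independent of the inner weight. The inner weight has full support and a finite fourth moment.
\item[(iii)] The rates are positive, $\sum\alpha_n=\sum\beta_n=\infty$, $\sum(\alpha_n^2+\beta_n^2)<\infty$, and $\beta_n/\alpha_n$ is monotone.
\end{enumerate}
\end{assumption}

The actor may thus be slower than the critic, faster, or on the same time scale. Put $\tau_n=\beta_n$ if $\beta_n/\alpha_n$ is nonincreasing, and $\tau_n=\alpha_n$ otherwise. Then $\tau_n/\alpha_n$ and $\tau_n/\beta_n$ are nonincreasing. The output after $T$ steps is the pair of networks with parameters
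\[
(\hat\theta_T,\hat\phi_T)=\frac{\sum_{n<T}\tau_n(\theta_n,\phi_n)}{\sum_{n<T}\tau_n}.
\]
Assumptions \ref{ass:state}, \ref{ass:moments} and \ref{ass:algo} are in force until the end of Section \ref{sec:train}.

\section{The actor and the critic are jointly dissipative}\label{sec:diss}
\begin{lemma}\label{lem:energy}
For every $w\in\cT$,
\[
((\gamma-\cL)w,w)=\cE(w):=\omega\|w\|^2+\tfrac r2\|w\|_{L^2(\nu)}^2+\tfrac12\|\sigma^*Dw\|^2 .
\]
\end{lemma}
\begin{proof}
For $\psi\in\cC$, It\^o's formula for $e^{-rt}\psi(X_t)$ with $X_0\sim\nu_0$ gives $\int L\psi\,d\mu_0=r\int\psi\,d\mu_0-r\int\psi\,d\nu_0$. By a cutoff in $\R^d$ and Assumption \ref{ass:moments}, this extends to $\psi=w(s,\cdot)^2$. If $\kappa>0$, integration by parts and $w(0,\cdot)=0$ give $\int\partial_s(w^2)d\mu=\kappa\|w\|^2$. Hence
$\int\cL(w^2)d\mu=(r-\kappa)\|w\|^2-r\|w\|_{L^2(\nu)}^2$. Now use $\cL(w^2)=2w\cL w+|\sigma^*Dw|^2$.
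\end{proof}

We measure how nearly a pair $(\bar v,\bar z)$ solves the problem by
\[
\res(\bar v,\bar z)^2:=\frac1{2\omega}\|\cF\bar v\|^2+\|\cG\bar v+\lambda\bar z\|^2 .
\]

\begin{theorem}\label{th:diss}
Let $\omega>M^2$ and $\delta=1-M/\sqrt\omega$. For $v,\bar v\in\cT$ and $z,\bar z\in L^2(\mu;\tilde U)$, put
\[
w=v-\bar v,\qquad p=-\lambda z-\cG\bar v,\qquad q=\cG v+\lambda z,\qquad \mathsf D(v,z)=\cE(w)-(p,q).
\]
Then $\mathsf D$ is convex in $(v,z)$,
\begin{equation}\label{eq:Dlower}
\mathsf D\ge\tfrac12\cE(w),\qquad \mathsf D\ge\omega\|w\|^2+\tfrac12\|p\|^2+\tfrac12\|q\|^2,
\end{equation}
and
\begin{equation}\label{eq:diss}
\big(\cF^{cv}(v,\Pi z),v-\bar v\big)-\lambda\big(\cG v+\lambda z,z-\bar z\big)\le-\frac\delta2\mathsf D(v,z)+\frac1\delta\res(\bar v,\bar z)^2 .
\end{equation}
\end{theorem}
\begin{remark}
The inequality is global and does not involve the architecture. In particular, $z$ need not be close to the greedy choice $-\cG v/\lambda$.
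\end{remark}
\begin{proof}
Since $p+q=\cG w$, we have
\[
\mathsf D=\omega\|w\|^2+\tfrac r2\|w\|^2_{L^2(\nu)}+\tfrac12\big(\|\sigma^*Dw\|^2-\|R^*\sigma^*Dw\|^2\big)+\tfrac12\|p\|^2+\tfrac12\|q\|^2 .
\]
Each term is a nonnegative quadratic form of an affine function of $(v,z)$. This gives convexity and the second bound in \eqref{eq:Dlower}. The first follows from $(p,q)\le\frac14\|\cG w\|^2\le\frac12\cE(w)$.

By \eqref{eq:identity}, $|\cF^{cv}(v,\Pi z)-\cF\bar v-(\cL-\gamma)w|\le M(|p|+|q|)$. Also $-\lambda(z-\bar z)=p+\bar q$, where $\bar q=\cG\bar v+\lambda\bar z$. By Lemma \ref{lem:energy}, the left side of \eqref{eq:diss} is therefore at most
\[
-\cE(w)+(p,q)+M\|w\|(\|p\|+\|q\|)+\|\cF\bar v\|\|w\|+\|\bar q\|\|q\| .
\]
The first two terms sum to $-\mathsf D$. By Young's inequality and \eqref{eq:Dlower}, the third is at most $(M/\sqrt\omega)\mathsf D$. The last two sum to at most $\frac\delta2(\omega\|w\|^2+\frac12\|q\|^2)+\delta^{-1}\res(\bar v,\bar z)^2$.
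\end{proof}

\section{Cylindrical functions form a core}\label{sec:core}
Theorem \ref{th:diss} is useful only if some pairs have small residual. We begin with the linear equation.

\begin{theorem}\label{th:core}
If $\omega>0$, then $(\gamma-\cL)\cT_0$ is dense in $L^2(\mu)$.
\end{theorem}
\begin{proof}
Since $\mu_0\cP_t\le e^{rt}\mu_0$, the operators $\cP_t$ form a $C_0$-semigroup on $L^2(\mu_0)$ with norm at most $e^{rt/2}$. By It\^o's formula, its generator $\bL$ extends $L|_\cC$. We prove below that $\cC$ is a core for $\bL$. For $\kappa=0$ this gives the theorem, because $\gamma>r/2$.

For $\kappa>0$, consider the semigroup $f\mapsto1_{\{t<s\}}\cP_t[f(s-t,\cdot)](x)$ on $L^2(\mu)$, of norm at most $e^{(r-\kappa)t/2}$. The space $C_c^\infty(0,\infty)\otimes D(\bL)$ is dense and invariant, and the generator acts on it as $\bL-\partial_s$. It is therefore a core \cite[Proposition II.1.7]{EN}, and hence so is $\cT_0$. The theorem follows because $\gamma>(r-\kappa)/2$.

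Let $\cD$ be the closure of $\cC$ in the graph norm of $\bL$. As $r-\bL$ has a bounded inverse and $\cC$ is dense in $L^2(\mu_0)$, it suffices to approximate a given $f\in\cC$ by elements of $(r-\bL)\cD$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\paragraph{Case (F).}
Let $\chi_n(x)=\chi(n^{-1}\log(1+|x|^2))$, and consider on $P_nH$ the equation
\[
dX^n_t=[AX^n_t+\chi_n(X^n_t)P_nb(X^n_t)]dt+P_n\sigma\,dW_t .
\]
Its coefficients are smooth with bounded derivatives. Let $\cP^n_t$ be its semigroup, fix $S>0$, and put $\varphi_n(x)=\int_0^Se^{-rt}\cP_t^nf(P_nx)dt$. Then $\varphi_n\in\cC$, and for large $n$ the backward Kolmogorov equation gives
\begin{equation}\label{eq:galerkin}
(r-L)\varphi_n(x)-f(x)=-e^{-rS}\cP^n_Sf(P_nx)-\ip{b(x)-\chi_n(P_nx)b(P_nx)}{D\varphi_n(x)} .
\end{equation}
Let $h_t$ be a derivative of $X^n_t$ in the initial condition. By \eqref{eq:fluid}, \eqref{eq:weakb} and $|x||D\chi_n(x)|\le C/n$,
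\[
\tfrac12\tfrac d{dt}|h|^2\le-|h|_1^2+C|X^n|_1|h|^{3/2}|h|_1^{1/2}+\tfrac Cn|X^n|_1|h||h|_1
\le C\big(|X^n|_1^{4/3}+n^{-2}|X^n|_1^2\big)|h|^2 .
\]
Hence, for each $\epsilon>0$ and all large $n$, $|h_t|\le|h_0|\exp(C_\epsilon t+\epsilon\int_0^t|X^n|_1^2)$. It\^o's formula gives
\[
2\int_0^t|X^n|_1^2\le|x|^2+|\sigma|^2t+2\mathsf M_t,\qquad \mathsf M_t=\int_0^t\ip{X^n}{\sigma dW},\qquad \langle\mathsf M\rangle_t\le\frac{|\sigma|^2}{\lambda_1}\int_0^t|X^n|_1^2 .
\]
If $2\epsilon|\sigma|^2\le\lambda_1$, the supermartingale $\exp(2\epsilon\mathsf M-2\epsilon^2\langle\mathsf M\rangle)$ shows that $\E\exp(\epsilon\int_0^t|X^n|_1^2)\le\exp(\epsilon|x|^2+\epsilon|\sigma|^2t)$. Thus $|D\varphi_n(x)|\le C_{S,\epsilon}e^{\epsilon|x|^2}$ for all large $n$.

The last term of \eqref{eq:galerkin} therefore tends to zero on $H_1$ and is bounded by $C|x|^{1/2}|x|_1^{3/2}e^{\epsilon|x|^2}$. For $8\epsilon<\epsilon_0$ this bound is in $L^2(\mu_0)$, by H\"older's inequality. Let $n\to\infty$ and then $S\to\infty$.

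\paragraph{Case (L), Step 1: a criterion for membership in $\cD$.}
Let $\varphi$ be bounded, with bounded Lipschitz derivative, and suppose that
\begin{equation}\label{eq:flow}
|\varphi(e^{tA}x)-\varphi(x)|\le Ct\rho(x),\qquad 0\le t\le1 .
\end{equation}
We claim that $\varphi\in\cD$. Mollifying $\varphi\circ P_n$ at scale $1/n$ gives $\varphi_n\in\cC$ with $\varphi_n\to\varphi$ pointwise, and with $\varphi_n$, $D\varphi_n$ and the operator norm of $D^2\varphi_n$ bounded uniformly in $n$. The function $\varphi_n\circ e^{tA}$ depends on $x$ through the vectors $e^{tA^*}e_i\in D(A^*)$. These are limits, in the graph norm of $A^*$, of finite combinations of the $e_j$. By dominated convergence, $\varphi_n\circ e^{tA}$ lies in $\cD$, is continuous in $t$ in the graph norm, and satisfies
\[
\big|\bL(\varphi_n\circ e^{tA})(x)-\tfrac d{dt}\varphi_n(e^{tA}x)\big|\le C\rho(x)
\]
uniformly in $n$ and $t\le1$. Hence $\varphi_{n,\epsilon}=\epsilon^{-1}\int_0^\epsilon\varphi_n\circ e^{tA}dt$ lies in $\cD$, and
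\[
|\bL\varphi_{n,\epsilon}|\le\epsilon^{-1}|\varphi_n\circ e^{\epsilon A}-\varphi_n|+C\rho .
\]
Let $n\to\infty$ and then $\epsilon\to0$. By \eqref{eq:flow}, a diagonal sequence converges to $\varphi$ in $L^2(\mu_0)$ and is bounded in the graph norm. Since $\cD$ is a Hilbert space in that norm, weak compactness gives $\varphi\in\cD$.

\paragraph{Step 2: smooth coefficients.}
Replace $b',\sigma'$ by bounded maps $\tilde b,\tilde\sigma$ with bounded Lipschitz derivatives on $H$. Write $\tilde X,\tilde\cP_t$ for the resulting process and semigroup, and put $\varphi=\int_0^Se^{-rt}\tilde\cP_tf\,dt$. Gronwall's lemma, with a first-order expansion of the coefficients around $\tilde X^x$ for the second bound, gives
\[
\E|\tilde X_t^{x+h}-\tilde X_t^x|^4\le C|h|^4,\qquad \E|\tilde X_t^{x+h}+\tilde X_t^{x-h}-2\tilde X_t^x|^2\le C|h|^4,\qquad t\le S .
\]
Thus $\varphi$ is Lipschitz, semiconcave and semiconvex, so $D\varphi$ is Lipschitz \cite{LL}. For $h\in H'$ the three processes have the same second component. Therefore, for fixed $f$ and $S$:
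\begin{itemize}[leftmargin=*,nosep]
\item $K_1:=\sup|D_{x'}\varphi|$ is bounded in terms of the Lipschitz constants in $x'$ of $\tilde b,\tilde\sigma$;
\item the Lipschitz constant $K_2$ of $D_{x'}\varphi$ in $x'$ is bounded in terms of those of $\tilde b,\tilde\sigma,D_{x'}\tilde b,D_{x'}\tilde\sigma$.
\end{itemize}
By the semigroup property,
\begin{equation}\label{eq:tildegen}
t^{-1}(\tilde\cP_t\varphi-\varphi)\to r\varphi-f+e^{-rS}\tilde\cP_Sf\quad\text{boundedly and pointwise as }t\to0 .
\end{equation}
The mean and the second moment of $\tilde X_t^x-e^{tA}x$ are $O(t)$. Taylor's formula gives $|\tilde\cP_t\varphi(x)-\varphi(e^{tA}x)|\le Ct$. With \eqref{eq:tildegen} this proves \eqref{eq:flow}, so $\varphi\in\cD$.

\paragraph{Step 3: comparison of generators.}
Start $X$ and $\tilde X$ at $x$ with the same noise. Their second components equal the same process $a$. With $\Delta_t=X'_t-\tilde X'_t$ and $x'_t=e^{tA'}x'$,
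\[
\big|\varphi(X_t)-\varphi(\tilde X_t)-\ip{D_{x'}\varphi(x'_t,a_t)}{\Delta_t}\big|\le K_2\big(|X'_t-x'_t|+|\tilde X'_t-x'_t|\big)|\Delta_t| .
\]
The stochastic integral in $\Delta_t$ has conditional mean zero given $W''$. Take expectations, divide by $t$ and let $t\to0$, using the Cauchy--Schwarz inequality, It\^o's isometry and continuity of the coefficients. Since $t^{-1}(\cP_t\varphi-\varphi)\to\bL\varphi$ almost everywhere along a sequence, \eqref{eq:tildegen} yields
\begin{equation}\label{eq:compare}
|(r-\bL)\varphi-f|\le e^{-rS}\sup|f|+CK_1|b'-\tilde b|+CK_2(|\sigma'|+|\tilde\sigma|)|\sigma'-\tilde\sigma|\qquad\mu_0\text{-a.e.}
\end{equation}
Let $Q_j=Q_j'\oplus Q_j''$ be finite-rank orthogonal projections increasing to the identity. Let $Z_j=(Z_j',Z_j'')$ have a smooth density on the range of $Q_j$, with $|Z_j|\le1/j$. Take
\[
\tilde b(x)=\chi(|x|^2/j^2)\,\E b'(Q_jx+Z_j),\qquad \tilde\sigma(x)=\chi(|x|^2/k^2)\,\E\sigma'(x',Q_k''a+Z_k'').
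\]
These maps are as in Step 2. They converge pointwise to $b',\sigma'$ with a uniform linear growth bound. The Lipschitz constants in $x'$ of $\tilde b,\tilde\sigma,D_{x'}\tilde\sigma$ are bounded uniformly in $j,k$. So $K_1$ is bounded uniformly in $j,k$, and $K_2$ uniformly in $k$. Letting $k\to\infty$, then $j\to\infty$, then $S\to\infty$ sends the right side of \eqref{eq:compare} to zero in $L^2(\mu_0)$.
\end{proof}

\section{Small residuals identify the value function and the optimal control}\label{sec:hjb}
\begin{theorem}\label{th:hjb}
Let $\omega>M^2/2$. There are $v_n\in\cT_0$ with $\|\cF v_n\|\to0$ and $v_n\to V$ in $L^2(\mu+\nu)$. The functions $\sigma^*Dv_n$ converge in $L^2(\mu;\Xi)$ to a limit, denoted $\sigma^*DV$. Put $z^*=-R^*\sigma^*DV/\lambda$. For all $v\in\cT$ and all Borel $z\in L^2(\mu;\tilde U)$,
\begin{equation}\label{eq:stab}
\cE(v-V)\le C\|\cF v\|^2,\qquad \|J(\cdot;\Pi z)-V\|_{L^2(\mu+\nu)}\le C\|z-z^*\|,
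\end{equation}
where $C$ depends only on $\omega,M,\lambda,r$. In particular, $u^*=\Pi z^*$ is optimal from $(\mu+\nu)$-almost every point.
\end{theorem}
\begin{proof}
\emph{Approximate solutions.} If $w\in\cT_0$ and $f=(\gamma-\cL)w$, Lemma \ref{lem:energy} gives
\[
\tfrac12\|\cG w\|^2\le\|f\|\|w\|-\omega\|w\|^2\le\|f\|^2/(4\omega).
\]
By Theorem \ref{th:core}, $f\mapsto\cG w$ extends to an operator $\Gamma$ on $L^2(\mu)$ of norm at most $(2\omega)^{-1/2}$. Hence $f\mapsto g+\mathsf h(\Gamma f)$ is a contraction, with a fixed point $f^*$. Choose $v_n\in\cT_0$ with $(\gamma-\cL)v_n\to f^*$. Then $\|\cF v_n\|\to0$.

For $v,\bar v\in\cT$ and $w=v-\bar v$, Lemma \ref{lem:energy} and Young's inequality give
\[
(\cF v-\cF\bar v,w)\le-\cE(w)+M\|\cG w\|\|w\|\le-\big(1-M/\sqrt{2\omega}\big)\cE(w),
\]
so $\cE(w)\le C\|\cF v-\cF\bar v\|^2$. Thus $v_n$ converges in $L^2(\mu+\nu)$ to some $v^*$, and $\sigma^*Dv_n$ converges in $L^2(\mu;\Xi)$. The first bound in \eqref{eq:stab} holds with $v^*$ in place of $V$.

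\emph{An estimate uniform in the control.} Fix an admissible control and $t>0$. By Girsanov's theorem there is an equivalent measure $\mathbb Q$ under which $X$ solves the uncontrolled equation on $[0,t]$, and $\E^{\mathbb Q}[(d\Prob/d\mathbb Q)^2]\le e^{M^2t}$. Hence, for Borel $f$,
\[
\E\int_0^se^{-\gamma t}|f(s-t,X_t)|dt\le\cN f(y):=\int_0^se^{-(\gamma-M^2/2)t}\big(\cP_t[|f(s-t,\cdot)|^2](x)\big)^{1/2}dt .
\]
The map $\cN$ is subadditive. Minkowski's inequality and $\mu_0\cP_t\le e^{rt}\mu_0$ give $\|\cN f\|\le\|f\|/(\omega-M^2/2)$. By the Cauchy--Schwarz inequality,
\[
\cN f(y)^2\le\frac1{2\omega-M^2}\int_0^se^{(\kappa-r)t}\cP_t[|f(s-t,\cdot)|^2](x)dt .
\]
The $\nu$-integral of the right side is $\|f\|^2/(r(2\omega-M^2))$, by the definition of $\mu_0$. Therefore
\begin{equation}\label{eq:N}
\|\cN f\|_{L^2(\mu+\nu)}\le C\|f\| .
\end{equation}

\emph{Verification.} For $(\mu+\nu)$-almost every $y$ we have $\cN(\rho+|g|)(y)<\infty$. At such points all costs converge absolutely. It\^o's formula gives, for every admissible control,
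\[
J(y;u)=v_n(y)+\E\int_0^se^{-\gamma t}\cF^{cv}(v_n,u_t)(s-t,X_t)dt .
\]
There is no terminal term: either $v_n(0,\cdot)=0$, or $\kappa=0$, in which case $\gamma>0$ and $v_n$ is bounded. We have $\cF^{cv}(v_n,u)\ge\cF v_n$ for $u\in U$, and $\cF^{cv}(v_n,\Pi z)\le\cF v_n+2M|\cG v_n+\lambda z|$ by \eqref{eq:identity}. Consequently
\[
v_n-\cN(\cF v_n)\le V\le J(\cdot;\Pi z)\le v_n+\cN(\cF v_n)+2M\cN(\cG v_n+\lambda z).
\]
By \eqref{eq:N} we may pass to the limit, obtaining $v^*\le V\le J(\cdot;\Pi z)\le v^*+2M\lambda\,\cN(z-z^*)$ almost everywhere. The choice $z=z^*$ gives $V=v^*$, and \eqref{eq:N} gives the second bound in \eqref{eq:stab}.
\end{proof}

\section{Hilbert Actor-Critic training converges}\label{sec:train}
Define the error of a critic and an actor by
\[
\err(v,z)=\|v-V\|_{L^2(\mu+\nu)}+\|\sigma^*Dv-\sigma^*DV\|+\|z-z^*\| .
\]
It dominates $\|\Pi z-u^*\|$. By \eqref{eq:stab}, it also controls the excess cost of the feedback $\Pi z$ in $L^2(\mu+\nu)$.

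\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:state}, \ref{ass:moments} and \ref{ass:algo} hold, and let $\gamma+(\kappa-r)/2>M^2$. Then the output of algorithm \eqref{eq:algo} satisfies, for every $\epsilon>0$,
\[
\lim_{d\to\infty}\ \limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \Prob\Big(\err\big(v^{\hat\theta_T},z^{\hat\phi_T}\big)>\epsilon\Big)=0 .
\]
\end{theorem}
\begin{remark}
In the stationary version with $\nu_0$ invariant, $r$ is arbitrary and the condition is $\gamma>M^2$. With a clock, any $\kappa>r+2M^2$ is admissible, so there is no restriction on $\gamma\ge0$, $\lambda$, $M$ or the horizon.

The clocked networks also solve the infinite-horizon problem whenever the cost incurred after time $s$ tends to zero in $L^2(\nu_0)$, uniformly in the control. One averages over $s\in[S,S+1]$ with $S$ large, as in Theorem \ref{th:general}. In Example \ref{ex:fluid}, the energy estimate gives $\E\int_t^{t+1}|X|_1^2\le C(1+|x|^2)$ for all $t$ and all controls, so every $\gamma>0$ is covered.
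\end{remark}

We prove the theorem first for architectures that are linear in their parameters.

\subsection{Linear architectures}
A \emph{linear architecture} consists of Hilbert spaces $\Theta,\Phi$ and linear maps $\Theta\ni\vartheta\mapsto v^\vartheta\in\cT$ and $\Phi\ni\varphi\mapsto z^\varphi$ into continuous functions of $\xi$, for a fixed $d$. We require that the derivatives of $v^\vartheta$ of order at most two be bounded by $C|\vartheta||\xi|$, and that $|z^\varphi|\le C|\varphi||\xi|$. A network of fixed width with frozen inner weights is an example. We train it by \eqref{eq:algo} from zero parameters, with $N^{2\iota-1}$ replaced by $1$.

\begin{theorem}\label{th:linear}
Let $\omega>M^2$. For every linear architecture and every $T\ge1$,
\[
\E\err\big(v^{\hat\vartheta_T},z^{\hat\varphi_T}\big)^2\le\inf_{\bar\vartheta,\bar\varphi}\bigg\{C_0\res\big(v^{\bar\vartheta},z^{\bar\varphi}\big)^2+C_1\frac{1+|\bar\vartheta|^2+|\bar\varphi|^2}{\sum_{n<T}\tau_n}\bigg\}.
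\]
The constant $C_0$ depends only on $\omega,M,\lambda,r$, and $C_1$ does not depend on $T$.
\end{theorem}
\begin{proof}
Fix $\bar\vartheta,\bar\varphi$, with corresponding functions $\bar v,\bar z$. Put $\Lambda=1+|\bar\vartheta|^2+|\bar\varphi|^2$, $\res=\res(\bar v,\bar z)$, $\mathsf D_n=\mathsf D(v^{\vartheta_n},z^{\varphi_n})$ and
\[
E_n=\frac{\tau_n}{\alpha_n}|\vartheta_n-\bar\vartheta|^2+\lambda\frac{\tau_n}{\beta_n}|\varphi_n-\bar\varphi|^2 .
\]
Write the updates as $\vartheta_{n+1}=\vartheta_n+\alpha_nG_n$ and $\varphi_{n+1}=\varphi_n-\beta_nG'_n$, and let $\E_n$ denote expectation given the earlier samples. Since $\Pi$ is bounded, $|\cF^{cv}(v^\vartheta,\Pi z)|\le C(1+|g|+\rho|\xi||\vartheta|)$. Assumption \ref{ass:moments} therefore gives
\[
\E_n|G_n|^2+\E_n|G_n'|^2\le C(1+|\vartheta_n|^2+|\varphi_n|^2),\qquad \res^2\le C\Lambda .
\]
By linearity,
\begin{align*}
\E_n\ip{G_n}{\vartheta_n-\bar\vartheta}&=\big(\cF^{cv}(v^{\vartheta_n},\Pi z^{\varphi_n}),v^{\vartheta_n}-\bar v\big),\\
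\E_n\ip{G'_n}{\varphi_n-\bar\varphi}&=\big(\cG v^{\vartheta_n}+\lambda z^{\varphi_n},z^{\varphi_n}-\bar z\big)+\alpha_n\big(\cG v^{\E_nG_n},z^{\varphi_n}-\bar z\big).
\end{align*}
Expand the squares in $E_{n+1}$, and use that its weights are nonincreasing. The first-order terms equal $2\tau_n$ times the left side of \eqref{eq:diss}. The remaining terms are at most
\[
C\tau_n(\alpha_n+\beta_n)\big(\Lambda+|\vartheta_n-\bar\vartheta|^2+|\varphi_n-\bar\varphi|^2\big)\le\epsilon_n(E_n+\Lambda),\qquad \epsilon_n:=C(\alpha_n+\beta_n)^2 .
\]
Theorem \ref{th:diss} now yields a recursion of Robbins--Siegmund type \cite{RS}:
\[
\E E_{n+1}+\delta\tau_n\E\mathsf D_n\le(1+\epsilon_n)\E E_n+\frac{2\tau_n}\delta\res^2+\epsilon_n\Lambda .
\]
Multiply by $m_n=\prod_{k>n}(1+\epsilon_k)$ and sum over $n<T$. The $m_n$ are bounded and at least $1$, and all but finitely many are at most $2$. Since $E_0+\res^2\le C\Lambda$, we get
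\[
\sum_{n<T}\tau_n\E\mathsf D_n\le\frac4{\delta^2}\res^2\sum_{n<T}\tau_n+C\Lambda .
\]
By convexity, $\E\mathsf D(v^{\hat\vartheta_T},z^{\hat\varphi_T})\le4\delta^{-2}\res^2+C\Lambda/\sum_{n<T}\tau_n$. Finally, $\lambda(z-z^*)=-p-\cG(\bar v-V)$. Thus \eqref{eq:Dlower} and \eqref{eq:stab} bound $\err(v,z)^2$ by a multiple of $\mathsf D(v,z)+\res^2$, with a constant depending only on $\omega,M,\lambda,r$.
\end{proof}

\subsection{Wide networks}
Let $\pi$ be the initial law of a critic neuron $\zeta=(c,\sw)$. Put $\mathsf n(\zeta,\xi)=c\,\act(\sw\cdot\xi)$ and
\[
\Theta=L^2(\pi;\R^{\dim\zeta}),\qquad v^\vartheta(y)=\eta(s)\int\vartheta(\zeta)\cdot\nabla_\zeta\mathsf n(\zeta,\xi)\,\pi(d\zeta).
\]
Define $\Phi$ and $z^\varphi$ in the same way from the actor, without the factor $\eta$. The $\xi$-derivatives of $\nabla_\zeta\mathsf n$ of order at most two are bounded by $C(1+|\sw|^2)|\xi|$. So this is a linear architecture, which we call the \emph{tangent architecture}.

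\begin{lemma}\label{lem:approx}
For the tangent architecture, $\inf_{\vartheta,\varphi}\res(v^\vartheta,z^\varphi)\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
By Theorem \ref{th:hjb}, choose $\bar v\in\cT_0$ with $\|\cF\bar v\|$ small. For all large $d$, $\bar v/\eta$ is a $C_b^2$ function of $\xi$, and there is a $\tilde U_d$-valued $C_b^2$ function $\bar z$ of $\xi$ with $\|\cG\bar v+\lambda\bar z\|$ small. Fix such a $d$, and let $m$ be the image of the finite measure $\rho^2\mu$ under $\xi$. The map $(v/\eta,z)\mapsto\res(v,z)$ is continuous for the Sobolev norm of $H^2(m)$.

By \cite[Theorem 4]{Hornik}, for a nonconstant $\act\in C_b^2$ and any finite measure $m$, the span of the functions $\act(\sw\cdot\xi)$ is dense in $C_b^2$ for that norm. Each such function is in turn a limit of functions $v^\vartheta/\eta$. Indeed, let the $c$-component of $\vartheta$ be the normalized indicator that the inner weight lies in a small ball around $\sw$, and let the other components vanish. The ball has positive probability by Assumption \ref{ass:algo}. The same argument applies to each component of the actor.
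\end{proof}

\begin{lemma}\label{lem:wide}
Fix $d$ and $T$, and train the networks and the tangent architecture on the same samples. Then $\err(v^{\hat\theta_T},z^{\hat\phi_T})\to\err(v^{\hat\vartheta_T},z^{\hat\varphi_T})$ in probability as $N\to\infty$.
\end{lemma}
\begin{proof}
Condition on the samples. Each $\vartheta_n$ is then a deterministic combination of the functions $\nabla_\zeta\mathsf n(\cdot,\xi(y_{j,k}))$, and is bounded on the support of $\pi$. For bounded $\vartheta$, write $\theta\approx\vartheta$ if
\[
\max_{i\le N}\big|N^{1-\iota}(\theta^i-\theta_0^i)-\vartheta(\theta_0^i)\big|\to0\quad\text{in probability}.
\]
Suppose $\theta\approx\vartheta$, and let $\partial$ be a $\xi$-derivative of order at most two. For bounded $c$ we have $|\nabla_\zeta^2\partial\mathsf n|\le C(1+|\sw|^2)|\xi|^2$. Since $\iota<1$, Taylor's formula gives
\[
\partial(v^\theta/\eta)=\frac1{N^\iota}\sum_i\partial\mathsf n(\theta_0^i,\xi)+\frac1N\sum_i\vartheta(\theta_0^i)\cdot\nabla_\zeta\partial\mathsf n(\theta_0^i,\xi)+o(1)\frac{|\xi|^2}N\sum_i(1+|\sw_0^i|^2),
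\]
where $o(1)\to0$ in probability, uniformly in $\xi$. The first term is centered, with variance $O(N^{1-2\iota})$. The second has mean $\partial(v^\vartheta/\eta)$ and variance $O(|\xi|^2/N)$. Hence $\partial v^\theta\to\partial v^\vartheta$ in probability, at each point and in $L^2$ of any measure that integrates $|\xi|^4$. This includes $(1+|x|^2)\mu+\nu$. The same holds for the actor.

We show by induction that $\theta_n\approx\vartheta_n$ and $\phi_n\approx\varphi_n$; the case $n=0$ is trivial. By \eqref{eq:algo},
\[
N^{1-\iota}(\theta_{n+1}^i-\theta_n^i)=\frac{\alpha_n}K\sum_k\big[\eta\,\cF^{cv}(v^{\theta_n},\Pi z^{\phi_n})\big](y_{n,k})\,\nabla_\zeta\mathsf n(\theta_n^i,\xi(y_{n,k})).
\]
The residuals converge by the preceding paragraph. For fixed $\xi$, the map $\nabla_\zeta\mathsf n(\cdot,\xi)$ is bounded and Lipschitz on sets where $c$ is bounded. Hence $\theta_{n+1}\approx\vartheta_{n+1}$, and then $\phi_{n+1}\approx\varphi_{n+1}$ in the same way. Averaging preserves $\approx$, and the lemma follows.
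\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:wide}, Markov's inequality and Theorem \ref{th:linear},
\[
\limsup_{T\to\infty}\limsup_{N\to\infty}\Prob\big(\err(v^{\hat\theta_T},z^{\hat\phi_T})>\epsilon\big)\le\frac{C_0}{\epsilon^2}\inf_{\vartheta,\varphi}\res(v^\vartheta,z^\varphi)^2 .
\]
Since $C_0$ does not depend on $d$, Lemma \ref{lem:approx} completes the proof.
\end{proof}

\section{Training solves fully nonlinear control problems}\label{sec:general}
We return to \eqref{eq:general}, and $J,V$ again denote its cost and value function.

\begin{assumption}\label{ass:general}
The set $U\subset\tilde U$ is nonempty, closed and convex, and $b,\sigma,l$ are continuous. Uniformly in $u$, the maps $b,\sigma$ are Lipschitz in $x$ with linear growth, $l$ is uniformly continuous in $x$ on bounded sets, and $|l|\le C(1+|x|^m)$. Moreover $\gamma>0$, and there is $\gamma_0<\gamma$ such that $\E|l(X_t,u_t)|\le Ce^{\gamma_0t}(1+|x|^m)$ for all controls.
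\end{assumption}

This is \cite[Assumption 2.9]{CFHS}, with a quantitative form of the requirement made there that $\gamma$ be large enough for the cost to be finite. If $l$ is bounded, every $\gamma>0$ is allowed.

\paragraph{The lifted problem.}
Let $\Pi_U$ be the projection onto $U$, and $\Pi_M$ the projection onto the ball of radius $M\in\mathbb N$. Fix an injective self-adjoint Hilbert--Schmidt operator $\Sigma$ on $\tilde U$, and a cylindrical Wiener process $W''$ on $\tilde U$ independent of $W$. On $H\times\tilde U$, consider
\begin{equation}\label{eq:lift}
dX_t=[AX_t+b(X_t,\Pi_Ua_t)]dt+\sigma(X_t,\Pi_Ua_t)dW_t,\qquad da_t=\Sigma(\upsilon_tdt+dW''_t),
\end{equation}
with control $|\upsilon_t|\le M$ and running cost $l(x,\Pi_Ua)+\frac12M^{-3}|\upsilon|^2$.

If $D_x\sigma$ is Lipschitz in $x$, uniformly in $u$, this problem has the form \eqref{eq:state}, case (L), with $R\upsilon=(0,\upsilon)$. As a basis we interlace $\{e_i\}$ with a basis of $\tilde U$. Let $\nu_*$ be a probability measure on $H$ with all moments, for instance a Dirac mass. Take $\nu_0=\nu_*\otimes\delta_0$, choose $r$ so that Assumption \ref{ass:moments} holds, and put $\kappa=r+2M^2$. Run \eqref{eq:algo} on the lifted problem, and for $S>0$ define the following outputs.
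\begin{itemize}[leftmargin=*]
\item The value estimate is $V^{\rm out}(x)=\int_S^{S+1}v^{\hat\theta_T}(s,x,0)ds$.
\item For the control, draw $s$ uniformly from $[S,S+1]$. Solve \eqref{eq:lift} from $(x,0)$ with $\upsilon_t=\Pi_Mz^{\hat\phi_T}(s-t,X_t,a_t)$ for $t<s$ and $\upsilon_t=0$ afterwards. Set $u^{\rm out}_t=\Pi_Ua_t$.
\end{itemize}

\begin{theorem}\label{th:general}
Let Assumptions \ref{ass:algo} and \ref{ass:general} hold.
\begin{enumerate}
\item[(i)] Suppose that $D_x\sigma$ exists and is Lipschitz in $x$, uniformly in $u$. Then, for every $\epsilon>0$,
\[
\lim_{S\to\infty}\limsup_{M\to\infty}\limsup_{d\to\infty}\limsup_{T\to\infty}\limsup_{N\to\infty}
\Prob\Big(\|V^{\rm out}-V\|_{L^2(\nu_*)}+\|J(\cdot;u^{\rm out})-V\|_{L^2(\nu_*)}>\epsilon\Big)=0 .
\]
\item[(ii)] If $U$ is compact, no differentiability of $\sigma$ is needed. In \eqref{eq:lift}, replace $\sigma$ by $\sigma^k(x,u)=\E\sigma(P_kx+Z_k,u)$, where $Z_k$ has a smooth density on $P_kH$ and $|Z_k|\le1/k$. Then the conclusion holds for the original problem, with $\limsup_{k\to\infty}$ inserted after $\lim_{S\to\infty}$.
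\end{enumerate}
\end{theorem}
\begin{remark}
No ellipticity or convexity is assumed, and $\sigma=0$ is allowed. In (i), $u^{\rm out}$ is a randomized state feedback with memory $a_t$. In (ii), it is the admissible control generated by the smoothed model, driven by the same $W$ as the true system.
\end{remark}
\begin{proof}
Let $J_s,V_s$ be the cost and value of \eqref{eq:general} on $[0,s]$. By Assumption \ref{ass:general},
\begin{equation}\label{eq:tail}
|V_s(x)-V(x)|\le\sup_u|J_s(x;u)-J(x;u)|\le Ce^{-(\gamma-\gamma_0)s}(1+|x|^m).
\end{equation}
Let $V^M(s,x)$ be the value of the lifted problem at $(s,x,0)$. Every lifted control yields an admissible control $\Pi_Ua$, and $\upsilon=0$ is allowed. Hence $V_s(x)\le V^M(s,x)\le C(1+|x|^m)$.

\paragraph{The lifted values converge.}
We claim that $V^M(s,x)\to V_s(x)$ as $M\to\infty$. First, $J_s(x;\cdot)$ is continuous under convergence in measure on $\Omega\times[0,s]$. Indeed, if $u^j\to u$, then Gronwall's lemma and dominated convergence give
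\[
\sup_{t\le s}\E|X^j_t-X_t|^2\le C\,\E\int_0^s\big(|b(X,u^j)-b(X,u)|^2+|\sigma(X,u^j)-\sigma(X,u)|^2\big)dt\to0,
\]
and the running costs are uniformly integrable. In particular, the infimum defining $V_s$ may be taken over bounded controls.

Fix a bounded control $u$, and enlarge its probability space by an independent $W''$. The process $u-\Sigma W''$ is an $L^2(\Omega\times[0,s])$-limit of bounded progressive processes $f$, each with values in the span of finitely many eigenvectors of $\Sigma$. Extend $f$ by zero to negative times. It is the limit of its moving averages $\epsilon^{-1}\int_{t-\epsilon}^tf$, and these have the form $\int_0^t\Sigma\upsilon$ with $\upsilon$ bounded and progressive.

Thus there are bounded $\upsilon^j$ for which $a^j=\int_0^\cdot\Sigma\upsilon^j+\Sigma W''\to u$ in $L^2$, and hence $\Pi_Ua^j\to u$. For $M\ge\sup|\upsilon^j|$,
\[
V^M(s,x)\le J_s(x;\Pi_Ua^j)+s/(2M).
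\]
This proves the claim. By dominated convergence, it also holds in $\mathbb L:=L^2([S,S+1]\times H,\,ds\otimes\nu_*)$.

\paragraph{Proof of (i).}
For the lifted problem, $\omega=\gamma+M^2>M^2$. On $[S,S+1]$, the measure $\nu$ dominates a positive multiple of $ds\otimes\nu_*\otimes\delta_0$. Let $J^M(s,x)$ be the lifted cost of the learned feedback from $(s,x,0)$. By Theorem \ref{th:main} and \eqref{eq:stab}, both $v^{\hat\theta_T}(\cdot,\cdot,0)$ and $J^M$ converge to $V^M$ in $\mathbb L$, in probability, as $N$, then $T$, then $d$ tend to infinity. The penalty on $\upsilon$ is nonnegative, so \eqref{eq:tail} gives
\[
V(x)\le J(x;u^{\rm out})\le\int_S^{S+1}J^M(s,x)ds+Ce^{-(\gamma-\gamma_0)S}(1+|x|^m).
\]
After $M\to\infty$, both errors are therefore bounded by $Ce^{-(\gamma-\gamma_0)S}$, up to terms that vanish in probability. Let $S\to\infty$.

\paragraph{Proof of (ii).}
Each $\sigma^k$ has the regularity required in (i), with Lipschitz and growth constants independent of $k$. By Appendix \ref{app:smooth}, the corresponding costs satisfy
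\begin{equation}\label{eq:smooth}
\sup_u\sup_{s\le S+1}|J^k_s(x;u)-J_s(x;u)|\to0\quad\text{as }k\to\infty,
\end{equation}
and the left side is at most $C_S(1+|x|^m)$. Apply the finite-horizon arguments above to $\sigma^k$, then use \eqref{eq:smooth}, and finally \eqref{eq:tail}.
\end{proof}

\section{Stationary training can diverge below the threshold}\label{sec:diverge}
Replacing sample means by integrals and steps by continuous time gives the limiting flow of the tangent architecture,
\begin{equation}\label{eq:ode}
\dot\vartheta=\int\cF^{cv}(v^\vartheta,\Pi z^\varphi)\nabla_\vartheta v^\vartheta d\mu,\qquad
\dot\varphi=-\int\nabla_\varphi\cF^{cv}(v^\vartheta,z^\varphi)d\mu,\qquad \vartheta_0=0,\quad\varphi_0=0 .
\end{equation}
It is the analogue of the flow in \cite{CHJS}. Its right side is locally Lipschitz with linear growth, so solutions are global. For $\omega>M^2$, Theorem \ref{th:diss} gives
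\[
\tfrac d{dt}\big(|\vartheta-\bar\vartheta|^2+\lambda|\varphi-\bar\varphi|^2\big)\le-\delta\mathsf D+2\delta^{-1}\res^2,
\]
so the time averages converge as in Theorem \ref{th:main}.

Consider the heat equation on $(0,2\pi)$ with Dirichlet conditions and $\sigma e_i=e_i/i$, as in the first experiment of \cite{CFHS}. Let $\kappa=0$, and let $\mu=\nu$ be the Gaussian invariant measure. Take $U=[-M,M]$, $Ru=ue_1$, $\lambda=1$ and a constant state cost $g=-g_0$. Then $V=-g_0/\gamma$ and $u^*=0$, and training converges if $\gamma>M^2$.

\begin{theorem}\label{th:diverge}
Let $0<\gamma<M^2/2$ and $d\ge1$, and let $\act$ be the logistic function. There are $g_0>0$ and an initialization satisfying Assumption \ref{ass:algo}(ii) such that $\|v^{\vartheta_t}\|$ grows exponentially along \eqref{eq:ode}.
\end{theorem}
\begin{proof}
Primes denote derivatives in $x_1$, so $\cG v=v'$. Let $f=\act(Mx_1-\ell)$. As $\ell\to\infty$, $e^\ell f$ and its derivative converge in $L^2(\mu)$ to $e^{Mx_1}$ and its derivative. For a feedback $u$, put
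\[
\Lambda(u):=((L-\gamma)f+uf',f)=(uf',f)-\tfrac12\|f'\|^2-\gamma\|f\|^2 .
\]
Then $\Lambda(M)/\|f\|^2\to M^2/2-\gamma$. Fix $\ell$ such that $\Lambda_0:=\Lambda(M)>0$.

In both networks, let the outer weights start at zero. Let the inner weight be that of $f$ with probability $1-\epsilon$, and standard Gaussian with probability $\epsilon\le\frac12$. Splitting the integral over $\pi$ accordingly, write
\[
v^\vartheta=g_0(-a_1f+\check v),\qquad z^\varphi=g_0(a_2f+\check z).
\]
Let $a_0$ be $\epsilon/g_0$ times the norm of $(\vartheta,\varphi)$ in $L^2$ of the Gaussian law. Then $|\check v|,|\check z|\le a_0$ and $\|\check v'\|+\|L\check v\|\le Ca_0$. With $u=\Pi z^\varphi$, the flow satisfies
\begin{align*}
\dot a_1&=(1-\epsilon)\big[(1,f)+\Lambda(u)a_1+O(a_0+1/g_0)\big],\\
\dot a_2&=(1-\epsilon)\big[(f',f)a_1-\|f\|^2a_2+O(a_0)\big],\qquad
\dot a_0\le C\epsilon(1+|a_1|+|a_2|+a_0).
\end{align*}
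All constants are independent of $\epsilon$ and of $g_0\ge1$, and $|\Lambda(u)|\le C$. We have $u=M$ wherever $a_2f\ge a_0+M/g_0$. Since $f>0$, there is $c_*>0$ such that
\begin{equation}\label{eq:saturate}
a_0+1/g_0\le c_*a_2\quad\Longrightarrow\quad\Lambda(u)\ge\Lambda_0/2 .
\end{equation}

For $t\le1$ the equations give $|a_1|\le Ct$, $|a_2|\le Ct^2$ and $a_0\le C\epsilon t$. Both $(1,f)$ and $(f',f)$ are positive. Hence there are $t_0,c_0>0$ such that, for all sufficiently small $\epsilon$ and $1/g_0$, we have $a_1(t_0),a_2(t_0)\in[c_0,C]$ and $a_0(t_0)\le C\epsilon$. Consider the region
\[
\mathcal K=\{a_1\ge c_0,\quad k_1a_1\le a_2\le k_2a_1,\quad a_0\le k_0a_1\}.
\]
Choose $k_1$ small and $k_2$ large, then $k_0\le c_*k_1/2$ small, and finally $\epsilon$ and $1/g_0\le k_0c_0$ small. The solution lies in $\mathcal K$ at time $t_0$. In $\mathcal K$, \eqref{eq:saturate} applies, so $\Lambda_0a_1/8\le\dot a_1\le C_*a_1$ with $C_*$ independent of the $k_i$. On the remaining faces:
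\begin{itemize}[leftmargin=*,nosep]
\item if $a_2=k_1a_1$, then $\dot a_2\ge\frac14(f',f)a_1>k_1\dot a_1$;
\item if $a_2=k_2a_1$, then $\dot a_2<0<k_2\dot a_1$;
\item if $a_0=k_0a_1$, then $\dot a_0\le C\epsilon(1+k_2)a_1<k_0\dot a_1$.
\end{itemize}
So the solution stays in $\mathcal K$, and $a_1$ grows exponentially. So does $\|v^\vartheta\|\ge g_0(\|f\|-k_0)a_1$.
\end{proof}

\appendix
\section{Appendix}
\subsection{Moments in case (F)}\label{app:moments}
Let $u=0$, and let $\nu_0$ be a Dirac or Gaussian measure on $H_1$. The following computations are made on the Galerkin approximations and pass to the limit by lower semicontinuity. If $2\epsilon|\sigma|^2\le\lambda_1$, the drift of $e^{\epsilon|X|^2}$ is at most
\[
\epsilon(|\sigma|^2-\lambda_1|X|^2)e^{\epsilon|X|^2}\le C-e^{\epsilon|X|^2}.
\]
So $\sup_t\E e^{\epsilon|X_t|^2}<\infty$ for small $\epsilon$. The stochastic convolution $Z_t=\int_0^te^{(t-s)A}\sigma dW_s$ is Gaussian with $\E|Z_t|_1^2\le|\sigma|^2/2$, so all moments of $|Z_t|_1$ are bounded in $t$. The difference $Y=X-Z$ solves $\dot Y=AY+b(X)$. By \eqref{eq:fluid} and $|Y|_1^2\le|Y||AY|$,
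\[
\tfrac d{dt}|Y|_1^2\le-|AY|^2+C|X|\big(|Y|^{3/2}|AY|^{3/2}+|Z|_1^3\big)\le-\tfrac{\lambda_1}2|Y|_1^2+C|X|^4|Y|^6+C|X||Z|_1^3 .
\]
Hence all moments of $|X_t|_1$ are bounded in $t$. These bounds pass to $\mu_0$ for every $r$, and to any invariant measure obtained as a limit of time averages.

\subsection{Proof of (\ref{eq:smooth})}\label{app:smooth}
Fix $x$, let $U$ be compact, and take all suprema over controls and over $t\le S+1$. We first show that
\begin{equation}\label{eq:tight}
\sup\E|(I-P_k)X_t|^2\to0\quad\text{as }k\to\infty .
\end{equation}
The Picard iterates of the mild equation have uniformly bounded moments and converge to $X$ uniformly in mean square. It suffices to prove \eqref{eq:tight} for each iterate. It is clear for the first one, $e^{tA}x$.

Suppose it holds for an iterate $Y$. Then $P_nY1_{\{|Y|\le n\}}\to Y$ uniformly in mean square. By the Lipschitz bounds, we may therefore compute the next iterate as if $Y$ took values in a compact set $\mathcal K$. The sets of all $e^{tA}b(x',u)$ and all $e^{tA}\sigma(x',u)$, for $t\le S+1$, $x'\in\mathcal K$ and $u\in U$, are compact in $H$ and in the Hilbert--Schmidt operators, respectively. On these sets $I-P_k\to0$ uniformly, which gives \eqref{eq:tight} for the next iterate.

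Since $|\sigma^k(x,u)-\sigma(x,u)|\le C(|x-P_kx|+1/k)$, Gronwall's lemma and \eqref{eq:tight} give $\sup\E|X_t^k-X_t|^2\to0$. Uniform continuity of $l$ on bounded sets and the uniform moment bounds then give \eqref{eq:smooth}.

\end{document}
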